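# Detecting a spiked cumulant, exactly: the statistical threshold and its Gaussian critical window

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the spiked cumulant model, $d$-dimensional inputs have the mean and covariance of white noise but are non-Gaussian along one hidden direction. How many samples $n$ does it take to notice this? Székely, Bardone, Gerace and Goldt computed the norm of the likelihood ratio and deduced that $n\gtrsim d$ samples are necessary. We locate the transition at $n=\alpha_c d$, where $\alpha_c$ is given by a one-dimensional minimisation, for every latent distribution and signal strength that they allow. Below the threshold we find the exact rate at which the total variation distance vanishes. Above it, the distance tends to one. The change takes $O(\sqrt d)$ samples, and it occurs strictly after the norm of the likelihood ratio has begun to diverge. For almost every signal strength we also resolve the transition itself: at $n=\alpha_cd+z\sqrt d$, the total variation distance converges to a Gaussian distribution function of $z$ with an explicit scale.

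## 1 Introduction

After a data set has been centred and whitened, any structure that remains is stored in its higher-order cumulants. The spiked cumulant model is a minimal example: its inputs are standard Gaussian except along a single direction, where the first two moments are still those of a Gaussian. Székely et al. [1] used the test between this model and white noise as a benchmark for neural networks and random features. Their statistical result [1, Theorem 2] is an exact formula for the norm of the likelihood ratio (LR). It shows that, for $n\asymp d^\theta$, the norm is bounded when $\theta<1$ and diverges when $\theta>1$.

A bounded norm rules out reliable detection, but a diverging norm does not provide a test. The formula therefore leaves three questions open in the regime $n\asymp d$. At which ratio $n/d$ does detection become possible? Does the LR norm find this ratio? And how well can one test near it?

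Our **main contributions** answer these questions in the setting of [1, Theorem 2].

- We give the exact threshold $\alpha_c$ and show that the transition has width $O(\sqrt d)$ (Theorem 2).
- Below $\alpha_c$, we compute the best advantage over guessing, including its constant, and attain it with a polynomial-time test. The advantage vanishes even on an interval where the LR norm grows exponentially (Theorem 2).
- For almost every signal strength, we find the limiting error of the optimal test inside the critical window, and the limit of the LR under both hypotheses (Theorem 4 and Proposition 5).

### 1.1 Further related work

**Learning a non-Gaussian direction.** The model is an instance of non-Gaussian component analysis [2], for which statistical query and low-degree lower bounds were proved in [3, 4]. Replica calculations for such models go back at least to [5], and [6] bounds the sample size at which learning starts. A recent replica analysis treats a variant with two spikes [7]. For generalised linear models, the replica formula was proved in [8] by adaptive interpolation [9]. Our Proposition 10 adapts that proof to unlabelled samples, and we claim no novelty for its method. Such formulas determine the log-LR up to $o(d)$. That precision neither shows that the total variation distance vanishes nor describes the critical window.

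**Detection beyond the second moment.** Conditional second moment bounds are developed in [11]. Exact thresholds are known for spiked Wigner matrices [12] and spiked Gaussian tensors [13, 14]. In those models the log-likelihood is a Gaussian process, so Guerra's interpolation bounds apply. Here the LR is instead the partition function of a symmetric Ising perceptron with a soft activation. Contiguity for the hard symmetric perceptron was proved in [15]. Fluctuations of symmetric perceptrons up to a critical point of spectral type are studied in [16], and [17] gives the limiting free energy for bounded log-potentials. In our model whitening removes the spectral transition, and the transition that remains is of first order.

**Critical windows.** In the random energy model, the normalised partition function tends to $1/2$ at the critical temperature [18]. Narang, Perkins and Wee [19] used this mechanism to obtain a Gaussian window for planted stars. Theorem 4 has the same shape, but the overlap with the spike jumps to a value strictly between $0$ and $1$, so the fluctuations are those of an interacting system. We use the characteristic function interpolation of Guerra and Toninelli [20] and Talagrand's cavity method [21]. The use of convexity in several side-information parameters is inspired by [10].

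## 2 The data model

Under the null hypothesis $\mathbb Q$, the inputs $x^1,\dots,x^n$ are i.i.d. $\mathcal N(0,I_d)$. Under the alternative $\mathbb P$, a spike $u$ is drawn uniformly from $\{\pm1\}^d$ and, with $\bar u=u/\sqrt d$,

$$x^\mu=z^\mu-(\bar u\cdot z^\mu)\bar u+\big(\sqrt{\tau_0}\,g^\mu+\sqrt{1-\tau_0}\;\bar u\cdot z^\mu\big)\bar u,\qquad \tau_0=\frac{\beta}{1+\beta}.\tag{1}$$

Here $\beta>0$, the $z^\mu$ are standard Gaussian vectors, the $g^\mu$ are copies of a scalar variable $g$, and all are independent. This is the whitened model of [1].

**Assumption 1.** The variable $g$ is symmetric, has variance one, and satisfies $\mathbb E e^{g^2/2}<\infty$.

This is the assumption of [1] without its growth condition on the Hermite coefficients $c_j=\mathbb E\,\mathrm{He}_j(g)$. Let $p$ be the least $j\ge1$ with $c_j\neq0$. It exists because $g$ is not Gaussian, and it is even and at least $4$. The coefficient $c_4$ is the fourth cumulant of $g$.

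Let $Z$ be an independent standard Gaussian variable. For $0\le s<1$, the variable $S_s=sg+\sqrt{s(1-s)}\,Z$ has density

$$l_s(x)=\frac1{\sqrt{1-s}}\,\mathbb E_g\exp\Big(\frac{g^2}2-\frac{(g-x)^2}{2(1-s)}\Big)\tag{2}$$

with respect to $\mathcal N(0,s)$. Writing $\mathbb E_v$ for the uniform average over $\{\pm1\}^d$, the LR is

$$L_n=\frac{d\mathbb P}{d\mathbb Q}=\mathbb E_v\prod_{\mu\le n}l_{\tau_0}\big(\sqrt{\tau_0}\,x^\mu\cdot\bar v\big).$$

## 3 How many samples does detection take?

Let $\mathrm{TV}_n=\mathbb E_{\mathbb Q}(1-L_n)_+$ be the total variation distance between the hypotheses. It is nondecreasing in $n$, and $1-\mathrm{TV}_n$ is the least possible sum of the two error probabilities. All limits are taken as $d\to\infty$, with $\beta$ and the law of $g$ fixed.

### 3.1 Statistical distinguishability: the exact threshold

Define

$$D(s)=\mathbb E\log l_s(S_s),\qquad \psi(\rho)=\mathbb E\log\cosh(\rho+\sqrt\rho Z)-\frac\rho2,\qquad J(q)=\sup_{\rho\ge0}\Big\{\frac{\rho q}2-\psi(\rho)\Big\}.$$

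Informally, $D(\tau_0q)$ is the evidence that one sample supplies along a direction whose squared correlation with the spike is $q$, and $dJ(q)$ is the cost of finding such a direction. The two balance at

$$\alpha_c=\min_{0<q\le1}\frac{J(q)}{D(\tau_0q)}.\tag{3}$$

The minimum is positive and is attained only in $(0,1)$; see Appendix A.3.

**Theorem 2 (Threshold).** Let Assumption 1 hold and let $\beta>0$.

1. If $n/d\to\alpha\in(0,\alpha_c)$, then
$$\mathrm{TV}_n=(1+o(1))\,|c_p|\,\tau_0^{p/2}\sqrt{\frac{\alpha}{2\pi\,p!!}}\;d^{-(p-2)/4}.$$
Moreover, $\mathbb P(T>0)-\mathbb Q(T>0)=(1+o(1))\mathrm{TV}_n$ for the degree-$p$ polynomial
$$T=\frac{c_p\tau_0^{p/2}}{p!}\sum_{\mu\le n}\mathbb E_v\,\mathrm{He}_p(x^\mu\cdot\bar v).$$
2. If $n/d\to\alpha>\alpha_c$, then $\mathrm{TV}_n\to1$.
3. For every $\varepsilon>0$ there is $C$ such that, for large $d$ and all $n$, $\mathrm{TV}_n\ge\varepsilon$ implies $\mathrm{TV}_{n+\lceil C\sqrt d\rceil}\ge1-\varepsilon$.
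4. There is $\alpha'<\alpha_c$ such that $\mathbb E_{\mathbb Q}L_n^2$ grows exponentially in $d$ whenever $n/d\to\alpha>\alpha'$.

The proof is in Appendix B. For Rademacher $g$, part 1 reads $\mathrm{TV}_n\sim\tau_0^2\sqrt{\alpha/(4\pi d)}$.

### 3.2 Inside the transition: the critical window

**Definition 3.** A value of $\beta$ is *regular* if (3) has a unique minimiser $q_*$ and $J''(q_*)>\alpha_c\tau_0^2D''(\tau_0q_*)$.

For regular $\beta$, set $s_*=\tau_0q_*$, $\rho_*=2J'(q_*)$ and

$$\sigma^2=\alpha_c\operatorname{Var}\big(\log l_{s_*}(S_{s_*})\big)+\operatorname{Var}\big(\log\cosh(\rho_*+\sqrt{\rho_*}Z)\big)-\rho_*q_*.\tag{4}$$

Let $\Phi$ be the standard Gaussian distribution function.

**Theorem 4 (Critical window).** Let Assumption 1 hold and let $\beta$ be regular. Then $\sigma^2>0$. If $n=\alpha_cd+z\sqrt d+o(\sqrt d)$ with $z\in\mathbb R$, then

$$\mathrm{TV}_n\longrightarrow\Phi\big(zD(s_*)/\sigma\big).$$

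Under $\mathbb P$, $d^{-1/2}\log L_n$ converges in law to $\max\{0,\,zD(s_*)+\sigma Z\}$. Under $\mathbb Q$, $L_n$ converges in probability to $1-\Phi(zD(s_*)/\sigma)$.

**Proposition 5.** For every $g$ satisfying Assumption 1, Lebesgue-almost every $\beta>0$ is regular.

Appendix A.2 outlines the argument, and Appendix C contains the proofs.

### 3.3 Three regimes at linear sample complexity

Below $\alpha_c$, every test is asymptotically no better than guessing, and the first nonzero higher cumulant accounts for the small advantage that remains. The LR norm misses the end of this regime, because rare data sets make it diverge earlier. Within $O(\sqrt d)$ samples of $\alpha_cd$, and for regular $\beta$, the LR test has vanishing type I error and a nontrivial type II error. In particular, $\mathrm{TV}_{\lfloor\alpha_cd\rfloor}\to1/2$. Above $\alpha_c$ both errors vanish. This establishes statistical solvability throughout the range $d\ll n\ll d^2$ that [1] identifies as the hard phase.

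## 4 Concluding perspectives

For regular $\beta$, the number of samples needed to reach total error $\varepsilon\in(0,1)$ is

$$\alpha_cd+\frac{\sigma}{D(s_*)}\,\Phi^{-1}(1-\varepsilon)\sqrt d+o(\sqrt d).$$

This gives a two-term statistical benchmark for learning from higher-order cumulants. It would be interesting to describe the window when (3) has several minimisers, and to treat other priors or several spikes.

# Appendix

## A Mathematical details on the likelihood ratio

### A.1 Notation

Throughout, $n/d$ and all variances are bounded, and the index of $l_s$ satisfies $s\le s_0<1$. Constants may depend on these bounds, on $\beta$ and on the law of $g$. The overlap of $v,v'\in\{\pm1\}^d$ is $R=v\cdot v'/d$.

By Assumption 1, $l_s$ is the Gaussian convolution of a finite measure. Hence it and its derivatives are bounded, and $\partial_sl_s=-l_s''/2$. Jensen's inequality gives $\log l_s(x)\ge-C(1+x^2)$. The ratio $l_s^{(j)}/l_s$ is the average of a polynomial in $g-x$ under the law of $g$ tilted by the integrand in (2). Under that law, $e^{(g-x)^2/(2(1-s))}$ has mean at most $C/l_s(x)$. These ratios therefore grow at most polynomially in $x$.

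If $S,S'$ are jointly Gaussian, each with law $\mathcal N(0,s)$, and have covariance $t$, then the Hermite expansion gives

$$\mathbb E\,l_s(S)l_s(S')=f(t):=\sum_{j\ge0}\frac{c_j^2t^j}{j!},\qquad 1\le f(t)\le1+Ct^4.$$

Fix $\varepsilon_0>0$ small enough that, for $\tau,a\ge0$ with $\tau+a\le s_0$,

$$n\big(f(\tau R+a)-1\big)\le dR^2/8+Cda^4\qquad\text{when }|R|\le\varepsilon_0.\tag{5}$$

We will also use the sub-Gaussian bounds

$$\mathbb E_{v,v'}e^{dR^2/4}\le\sqrt2,\qquad \mathbb E_{v,v'}|R|^je^{dR^2/8}=O(d^{-j/2}).\tag{6}$$

### A.2 Proof sketch

We add Gaussian side information on the spike and on its projections. Adaptive interpolation then gives $\log L_n$ up to $o(d)$, which identifies $\alpha_c$. To pass to total variation, we truncate the LR according to its value after $m$ further samples. This removes the large overlaps from the second moment. Taking $m\asymp d$ gives the subcritical rate, and $m\asymp\sqrt d$ gives the width of the transition.

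For Theorem 4, we gradually exchange the inputs for side information until the log-LR is a sum of independent terms. The error is $d$ times a product of two overlap fluctuations, and it must be $o(\sqrt d)$. Convexity shows that, near the transition, the overlap is close to $0$ or $q_*$. A weak field excludes $0$, and a cavity argument gives the required rate of concentration at $q_*$. Removing the field produces the positive part in the limit law.

### A.3 An enlarged family of experiments

Let $\theta=(\tau,a,h)$ have nonnegative entries, with $s=\tau+a<1$. Under $\mathbb Q$, let $X\in\mathbb R^{n\times d}$, $V\in\mathbb R^n$ and $H\in\mathbb R^d$ have independent centred Gaussian entries of variances $\tau$, $a$ and $h$. Put

$$S_\mu(v)=X_\mu\cdot\bar v+V_\mu,\qquad M(v)=e^{H\cdot v-hd/2}\prod_\mu l_s(S_\mu(v)),\qquad L=\mathbb E_vM(v).$$

Under $\mathbb P$, the spike $u$ is uniform and the data have density $M(u)$ given $u$. Given $u$, the rows $(X_\mu,V_\mu)$ and $H$ are then independent, $S_\mu(u)$ has the law of $S_s$, and $H=hu+\sqrt h\,\mathbf z$ with $\mathbf z$ standard Gaussian. The original problem is $\theta_c=(\tau_0,0,0)$.

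From now on, $\mathbb E$ and $\|\cdot\|$ denote expectation and the $L^2$ norm under $\mathbb P$. The bracket $\langle\cdot\rangle$ averages over independent posterior samples $v^1,v^2,\dots$, called replicas, and $\nu=\mathbb E\langle\cdot\rangle$. By Bayes' rule, $u$ can be treated as one more replica. Write

$$\ell_\mu^i=\frac{l_s'}{l_s}(S_\mu(v^i)),\qquad R_{ij}=\frac{v^i\cdot v^j}d,\qquad \hat R_{ij}=\frac1d\sum_\mu\ell^i_\mu\ell^j_\mu,$$

and $R=R_{12}$, $\hat R=\hat R_{12}$. All moments of $\hat R$ are bounded. Finally, set

$$\mathbf m=\langle v\rangle,\qquad q=\langle R\rangle=|\mathbf m|^2/d,\qquad r=\langle\hat R\rangle\ge0,\qquad \bar q=\mathbb Eq,\qquad K(\theta)=\mathbb E\log L.$$

We also need *perturbed* experiments. In these, each entry of $X$ and $V$ may have its own variance, and row $\mu$ is weighted by $l_s$ with $s=\operatorname{Var}_{\mathbb Q}S_\mu(v)$. There may also be an extra independent Gaussian observation $H'$, contributing the factor $e^{H'v_d-\operatorname{Var}(H')/2}$. Lemmas 6–9 hold for these experiments too.

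An *observable* is a linear combination of products $\prod_{\mu,i}(l_s^{(j_{\mu i})}/l_s)(S_\mu(v^i))$. Let $\partial_\mu^i$ be the linear operation that raises $j_{\mu i}$ by one.

**Lemma 6 (Interpolation).** Let the variances depend smoothly on $t$. Let $\gamma_\mu^{ij}$ be the derivative of the $\mathbb Q$-covariance of $S_\mu(v^i)$ and $S_\mu(v^j)$, and let $\gamma_0^{ij}$ be the same quantity for $H\cdot v+H'v_d$. Put $\Gamma_{ij}=\gamma_0^{ij}+\sum_\mu\gamma_\mu^{ij}\ell^i_\mu\ell^j_\mu$. For $F$ with bounded continuous first and second derivatives,

$$\frac d{dt}\mathbb EF(\log L)=\frac12\,\mathbb E\big[(F'+F'')(\log L)\,\langle\Gamma_{12}\rangle\big].\tag{7}$$

Let $U$ be an observable of $k$ replicas. Let $\varphi$ be a bounded function of these replicas and of data whose variances do not change. Then

$$\frac d{dt}\nu(\varphi U)=\sum_{i<j\le k+2}w_{ij}\,\nu\Big(\varphi\Big[\gamma_0^{ij}+\sum_\mu\gamma_\mu^{ij}\partial^i_\mu\partial^j_\mu\Big]U\Big),\tag{8}$$

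where $w_{ij}=1$ for $j\le k$, $w_{i,k+1}=1-k$ for $i\le k$, $w_{k+1,k+2}=k(k-1)/2$, and the other weights vanish.

*Proof.* Apply Gaussian integration by parts to

$$\mathbb E_{\mathbb Q}[LF(\log L)]\qquad\text{and}\qquad \mathbb E_{\mathbb Q}\Big[L^{1-k}\,\mathbb E_{v^1,\dots,v^k}\,\varphi U\prod_{i\le k}M(v^i)\Big].$$

The bounds of A.1 justify this. By the heat equation, the terms in which both derivatives act on the same replica cancel the explicit dependence on $t$. In the first expression, what remains comes from the second derivative $(F'+F'')(\log L)/L$ of $LF(\log L)$. In the second, the two derivatives act on two distinct replicas, on one replica and $L^{1-k}$, or twice on the power $L^{1-k}$. These give the three kinds of weights. ∎

Along a line in the unperturbed family, $\Gamma_{12}=d(\dot\tau R\hat R+\dot a\hat R+\dot hR)$. Hence

$$K'=\tfrac12\nu(\Gamma_{12}),\qquad K''=\tfrac12\nu\big(\Gamma_{12}(\Gamma_{12}-\Gamma_{13}-\Gamma_{23}+\Gamma_{34})\big)+O(d)\ge-Cd.\tag{9}$$

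The $O(d)$ term collects the contributions in which the same row occurs twice. The main term is half the mean square of $\Gamma_{12}$ after centring in both replicas, so it is nonnegative. Thus $K/d$ is uniformly Lipschitz. It is also convex in $h$, since the error term is absent in that direction. Formula (8) further gives $\partial_a\bar q=d^{-1}\mathbb E\sum_{i,\mu}\operatorname{Cov}(v_i,\ell_\mu)^2$, with posterior covariances. So $\bar q$ is nondecreasing in both $a$ and $h$.

**The scalar functions.** When $\tau=0$, we have $K=nD(a)+d\psi(h)$. Lemma 6 shows that $D$ and $\psi$ are smooth, including at $0$. With $Y=\rho+\sqrt\rho Z$, it gives

$$2D'(s)=\mathbb E(\log l_s)'(S_s)^2,\qquad 2D''(s)=\mathbb E(\log l_s)''(S_s)^2,$$
$$2\psi'(\rho)=\mathbb E\tanh^2Y=\mathbb E\tanh Y,\qquad 2\psi''(\rho)=\mathbb E\operatorname{sech}^4Y.$$

Thus $D$ is convex and increasing, and $0<D(s)\le\log f(s)\le Cs^4$ for $s>0$. The map $2\psi'$ is a bijection from $[0,\infty)$ to $[0,1)$. At $q=2\psi'(\rho)$ we have $J'(q)=\rho/2$ and $J''(q)=1/(4\psi''(\rho))\ge1/2$. Consequently $J(q)\ge q^2/4$ and $J'(1^-)=\infty$, while $J$ is continuous with $J(1)=\log2$. This proves the assertion after (3).

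### A.4 Concentration estimates

**Lemma 7.** For every $j\ge2$, $\mathbb E|\log L-K|^j\le C_jd^{j/2}$.

*Proof.* By sign symmetry, the law of $\log L$ given $u$ does not depend on $u$, so we condition on $u$. Deleting a row lowers $\log L$ by a quantity $Y\le\log\|l_s\|_\infty$ with $\mathbb Ee^{-Y}=1$. Deleting $H_i$ changes it by at most $|H_i|+h$, and similarly for $H'$. The Doob martingale over these $O(d)$ independent inputs therefore has increments with bounded moments. Apply Burkholder's inequality. ∎

**Lemma 8.** For $h>0$ and any constant $c$, $\|R-q\|^2\le2\|R-c\|/\sqrt{hd}$.

*Proof.* Write $R_0=u\cdot v/d$. Integration by parts in $\mathbf z$ gives

$$\mathbb E\big[(\mathbf z\cdot u)\langle R_0-c\rangle\big]=\sqrt h\,d\;\mathbb E\big[\langle R_0^2\rangle-\langle R_0\rangle^2\big].$$

The left side is at most $\sqrt d\,\|R-c\|$. By the Efron–Stein inequality for two replicas, $\|R-q\|^2$ is at most twice the last expectation. ∎

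**Lemma 9.** Let $h>0$, $0<\delta\le1/2$, $h_\pm=(1\pm\delta)^2h$ and $c\in[0,1]$, with the other parameters fixed. Suppose that, for one choice of sign,

$$K(h_\pm)-K(h)\le(h_\pm-h)dc/2+\delta^2hd.$$

Then, for that sign, $\nu(\pm(R-c)>6\delta)\le C_\delta/(h^2d)$.

By convexity, the hypothesis holds with $c=\bar q(h_\pm)$, even without its last term.

*Proof.* Couple the two experiments through the same $u$, $\mathbf z$ and remaining data. Put $e=\pm\delta$ and $R_0=u\cdot v/d$. Then $L(h_\pm)/L(h)=\langle \exp\Delta\rangle$, where

$$\frac{\Delta}{hd}=eR_0+e^2\Big(R_0-\frac12\Big)+e\Big(\frac{H\cdot v}{hd}-1\Big).$$

Outside an event of probability $C_\delta/(h^2d)$, three bounds hold:

- $|H\cdot v/(hd)-1|\le\delta$, because $H\cdot v$ has the law of $H\cdot u$;
- $\Delta\le\log\langle \exp\Delta\rangle+\delta^2hd$, by Markov's inequality;
- $\log\langle \exp\Delta\rangle\le K(h_\pm)-K(h)+\delta^2hd$, by Lemma 7.

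Together with the hypothesis, they give $e(R_0-c)\le6\delta^2$. ∎

### A.5 The limit of the Kullback–Leibler divergence

**Proposition 10.** If $n/d\to\alpha$, then, locally uniformly in $\theta$,

$$K(\theta)/d\longrightarrow\mathcal F(\theta):=\max_{0\le x\le1}\{\alpha D(a+\tau x)+hx/2-J(x)\}.$$

*Proof.* We follow [8, 9]. By the Lipschitz bound, it suffices to prove pointwise convergence. Lemma 9 gives

$$\|R-\bar q\|^2\le C\big(\bar q(h_+)-\bar q(h_-)+\delta\big)+C_\delta/(h^2d).$$

The integral of $\bar q(h_+)-\bar q(h_-)$ over a bounded range of $h$ is $O(\delta)$. Since $R$ is bounded, it follows that $\int\|R-\bar q\|^2dh\to0$, uniformly in the other parameters.

Fix $\theta$, a small $\varepsilon>0$, and a smooth nondecreasing function $\rho:[0,1]\to[0,\infty)$. Starting from a point of $(a,a+\varepsilon)\times(h,h+\varepsilon)$, solve

$$\tau(t)=(1-t)\tau,\qquad \dot a=\tau\bar q,\qquad \dot h=\rho(\bar q),\qquad 0\le t\le1.$$

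By (9), $\dot K/d=\rho(\bar q)\bar q/2-\tau\nu((R-\bar q)\hat R)/2$. The vector field has nonnegative divergence, so the flow has Jacobian at least one. The last term therefore tends to zero in absolute mean over time and starting point. For some starting point, writing $\rho=\rho(\bar q(t))$,

$$\frac{K(\theta)}d=\alpha D\Big(a+\tau\int_0^1\bar q\Big)+\psi\Big(h+\int_0^1\rho\Big)-\frac12\int_0^1\rho\bar q+O(\varepsilon)+o(1).$$

For the lower bound, fix $x$ and take the constant $\rho=2\alpha\tau D'(a+\tau x)$. Convexity of $D$ and the bound $\psi(h+\rho)\ge(h+\rho)x/2-J(x)$ show that the main terms sum to at least $\alpha D(a+\tau x)+hx/2-J(x)$.

For the upper bound, take $\rho(\bar q)=2\alpha\tau D'(a+\tau\bar q)$, with $a,\tau$ the fixed entries of $\theta$. By Jensen's inequality, the main terms sum to at most

$$\int_0^1\big[\alpha D(a+\tau\bar q)-\rho\bar q/2+\psi(h+\rho)\big]dt.$$

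At each time, $\bar q$ minimises $x\mapsto\alpha D(a+\tau x)-\rho x/2$. Replacing it by $x=2\psi'(h+\rho)$ bounds the integrand by $\mathcal F(\theta)$. Let $\varepsilon\to0$. ∎

## B Details of the threshold analysis

In this appendix we work in the original model. Write $l(y)=l_{\tau_0}(\sqrt{\tau_0}y)$ and $M_n(v)=\prod_{\mu\le n}l(x^\mu\cdot\bar v)$. Let $\mathbb P_v$ be the law of the data given $u=v$.

### B.1 Truncating with future samples

Under $\mathbb P_v$, the mean of $\mathrm{He}_p(x\cdot\bar v')$ is $c_p\tau_0^{p/2}R^p$, and under $\mathbb Q$ it is zero. Truncating $\mathrm{He}_p$ at a large constant preserves a gap between these means, uniformly over $|R|>\varepsilon_0$. Hoeffding's inequality then gives a constant $b_0>0$ with the following property. For every $m$ and $v'$, there is an event $E_{v'}$, depending on $m$ samples, such that with $b=b_0m$,

$$\mathbb Q(E_{v'})\le e^{-2b},\qquad \mathbb P_v(E_{v'}^c)\le e^{-2b}\quad\text{if }|R|>\varepsilon_0.$$

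Let $\mathbb E'$ denote $\mathbb Q$-expectation over $x^{n+1},\dots,x^{n+m}$. Define

$$\chi_v=\mathbb P_v(\log L_{n+m}\le b\mid x^1,\dots,x^n),$$
$$N=\mathbb E_vM_n(v)\chi_v=\mathbb E'\big[L_{n+m}\mathbf 1\{\log L_{n+m}\le b\}\big],$$
$$I_n(\varphi)=\mathbb E_{\mathbb Q}\mathbb E_{v,v'}\big[\varphi(R)\,M_n(v)\chi_v\,M_n(v')\chi_{v'}\big].$$

**Lemma 11.** If $0\le\varphi\le1$, then

$$I_n(\varphi)\le\mathbb E_{v,v'}\big[\varphi(R)f(\tau_0R)^n\mathbf 1_{|R|\le\varepsilon_0}\big]+2e^{-b}.$$

*Proof.* On $|R|\le\varepsilon_0$, use $\chi\le1$. For the rest, fix $v'$ and split according to the event $E_{v'}$ on the last $m$ samples:

$$\mathbb E_v\big[\mathbf 1_{|R|>\varepsilon_0}M_n(v)\chi_v\big]\le e^{-2b}L_n+\mathbb E'\big[L_{n+m}\mathbf 1\{\log L_{n+m}\le b\}\mathbf 1_{E_{v'}}\big]\le e^{-2b}(L_n+e^b).$$

Multiply by $M_n(v')\chi_{v'}$ and average. The result is at most $2e^{-b}$, because $N\le e^b$ and $\mathbb E_{\mathbb Q}N\le\mathbb E_{\mathbb Q}L_n=1$. ∎

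**Lemma 12.** Fix $\varepsilon>0$. Uniformly for $\varepsilon\sqrt d\le m\le d$,

$$\mathbb E_{\mathbb Q}\big(\mathbb P(\log L_{n+m}\le b/8)-L_n\big)_+=O(d^{-1/4}).$$

In particular, $\mathrm{TV}_n\le\mathbb P(\log L_{n+m}>b/8)+O(d^{-1/4})$.

*Proof.* Choose a smooth $F:\mathbb R\to[0,1]$ that equals $1$ below $b/8$ and $0$ above $b/4$, with $|F'|\le16/b$. Put $\tilde N=\mathbb E'[L_{n+m}F(\log L_{n+m})]$. Then $\tilde N\le L_n$ and $\mathbb E_{\mathbb Q}\tilde N\ge\mathbb P(\log L_{n+m}\le b/8)$. It suffices to show that $\operatorname{Var}_{\mathbb Q}\tilde N=O(d^{-1/2})$. By Efron–Stein, this follows from $\mathbb E_{\mathbb Q}\operatorname{Var}_x\tilde N=O(d^{-3/2})$, where $x=x^n$.

Let $\Lambda$ be the log-LR of the other $n+m-1$ samples, and let $W=e^{-\Lambda}L_{n+m}$. Thus $W$ is the average of $l(x\cdot\bar v)$ under the posterior given those samples. Split $\tilde N=N_0+N_1+N_2$, where

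$$\begin{aligned}N_0&=\mathbb E'\big[\mathbf 1_{\Lambda>b}\,e^\Lambda W\,F(\Lambda+\log W)\big],\\ N_1&=\mathbb E'\big[\mathbf 1_{\Lambda\le b}\,e^\Lambda W\,F(\Lambda)\big],\\ N_2&=\mathbb E'\big[\mathbf 1_{\Lambda\le b}\,e^\Lambda W\,\big(F(\Lambda+\log W)-F(\Lambda)\big)\big].\end{aligned}$$

First, $\mathbb E_{\mathbb Q}N_0^2\le e^{b/2}\mathbb Q(\Lambda>b)\le e^{-b/2}$.

Second, $N_1=\mathbb E_v[M_{n-1}(v)\tilde\chi_v\,l(x\cdot\bar v)]$. Here $\tilde\chi_v$ does not depend on $x$, and lies between zero and the weight $\chi_v$ for $n-1$ samples. Lemma 11, (5) and (6) give

$$\mathbb E_{\mathbb Q}\operatorname{Var}_xN_1\le I_{n-1}\big(f(\tau_0R)-1\big)\le CI_{n-1}(R^4)=O(d^{-2}).$$

Third, $\nabla_xN_2=\mathbb E'[\mathbf 1_{\Lambda\le b}\,e^\Lambda B\,\nabla_xW]$, with

$$B=F(\Lambda+\log W)-F(\Lambda)+F'(\Lambda+\log W).$$

We have $|B|\le16(1+|\log W|)/b$. Also, $\log W$ lies between the posterior average of $\log l(x\cdot\bar v)$ and a constant. Hence $\mathbb E_xB^2\le C/b^2$ for every value of the other samples. Expand $|\nabla_xN_2|^2$ using two copies of the future samples and of $v$. Since $l'$ is bounded, the Gaussian Poincaré inequality yields

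$$\mathbb E_{\mathbb Q}\operatorname{Var}_xN_2\le Cb^{-2}I_{n-1}(|R|)=O(d^{-3/2}).\qquad∎$$

### B.2 Proof of Theorem 2

By (3), $\mathcal F(\theta_c)$ is zero for $\alpha\le\alpha_c$ and positive for $\alpha>\alpha_c$.

**Part 1.** Take $m=\lfloor\delta d\rfloor$ with $0<\delta<\min(1,\alpha_c-\alpha)$. By Proposition 10 and Lemma 7,

$$\mathbb E_{\mathbb Q}(L_n-N)=\mathbb P(\log L_{n+m}>b)$$

decays faster than every power of $d$. So does $\mathbb E_{\mathbb Q}[(L_n-N)|T|]$, by Cauchy–Schwarz and $\mathbb ET^2=O(n^2)$. Hermite orthogonality gives

$$\mathbb E_{\mathbb Q}[L_nT]=\mathbb E_{\mathbb Q}T^2=\frac{nc_p^2\tau_0^p}{p!}\,\mathbb E_{v,v'}R^p\sim\frac{\alpha c_p^2\tau_0^p}{p!!}\,d^{1-p/2}.$$

Now use Lemma 11, (5), (6) and the inequality $f^n\le1+n(f-1)+n^2(f-1)^2e^{n(f-1)}$. They give

$$\mathbb E_{\mathbb Q}N^2\le1+\mathbb E_{\mathbb Q}T^2+O(d^{-p/2}+d^{2-p}).$$

Since $p\ge4$, expanding the square yields $\mathbb E_{\mathbb Q}(N-1-T)^2=O(d^{-p/2})$. Therefore

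$$\mathbb E_{\mathbb Q}|L_n-1-T|=o\big((\mathbb E_{\mathbb Q}T^2)^{1/2}\big).$$

Under $\mathbb Q$, $T$ is a sum of i.i.d. centred Gaussian polynomials of degree $p$. By hypercontractivity and Lyapunov's theorem, it is asymptotically normal. Hence $\mathrm{TV}_n=\mathbb E_{\mathbb Q}(L_n-1)_+$ and $\mathbb E_{\mathbb Q}[(L_n-1)\mathbf 1_{T>0}]$ are both asymptotic to $(\mathbb E_{\mathbb Q}T^2/2\pi)^{1/2}$.

**Part 2.** By Lemma 7, the event $\log L_n>d\mathcal F(\theta_c)/2$ has $\mathbb P$-probability tending to one. By Markov's inequality, its $\mathbb Q$-probability is exponentially small.

**Part 3.** By parts 1 and 2 and monotonicity, we may assume $\alpha_c/2\le n/d\le2\alpha_c$. Let $m=\lceil C\sqrt d\rceil$. If $\mathrm{TV}_n\ge\varepsilon$, Lemma 12 gives $\mathbb P(\log L_{n+m}>b/8)\ge\varepsilon/2$ for large $d$. The variance of $\log L_{n+m}$ is $O(d)$. For large $C$, two applications of Chebyshev's inequality therefore give $\mathbb P(\log L_{n+m}>b/16)\ge1-\varepsilon/2$. The same event has $\mathbb Q$-probability at most $e^{-b/16}$.

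**Part 4.** Let $\mathbb P'$ be the model (1) with $\tau_0+\delta$ in place of $\tau_0$. Conditioning on $u$ and the $g^\mu$ shows that $\mathrm{KL}(\mathbb P'\|\mathbb P)\le Cn\delta^2$. The Gibbs variational inequality gives

$$\log\mathbb E_{\mathbb Q}L_n^2=\log\mathbb E_{\mathbb P}L_n\ge\mathrm{KL}(\mathbb P'\|\mathbb Q)-2\,\mathrm{KL}(\mathbb P'\|\mathbb P).$$

Let $q_*$ be any minimiser of (3). By Proposition 10, the right side is at least

$$d\big[\alpha D((\tau_0+\delta)q_*)-J(q_*)-2C\alpha\delta^2-o(1)\big].$$

Since $D'(\tau_0q_*)>0$, the limiting bracket is positive at $\alpha=\alpha_c$ for small $\delta$. It stays positive for slightly smaller $\alpha$, and it increases with $\alpha$. ∎

## C Details of the critical window

In C.1–C.4, $\beta$ is regular. Set $r_*=2\alpha_cD'(s_*)>0$. Optimality of $q_*$ and regularity give

$$\rho_*=\tau_0r_*,\qquad q_*=2\psi'(\rho_*),\qquad \alpha_cD(s_*)+\psi(\rho_*)=\frac{\rho_*q_*}2,\qquad 4\alpha_c\tau_0^2D''(s_*)\psi''(\rho_*)<1.\tag{10}$$

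The function $\mathcal F$ is now taken at $\alpha=\alpha_c$.

### C.1 Only two overlaps occur near the transition

**Lemma 13.** Suppose that $n/d\to\alpha_c$, $\theta\to\theta_c$ and $hd\to\infty$. Then $\mathbb E(q-q_*)_+\to0$. Moreover,

$$\mathbb E\big[|q-q_*|\,\mathbf 1\{\log L\ge\Lambda\}\big]\to0$$

for every deterministic sequence $\Lambda$ with $\Lambda/(1+dh^2+da^4)\to\infty$.

*Proof.* At $\theta_c$, the maximisers in Proposition 10 are $0$ and $q_*$. Since $D'(0)=0$, the envelope theorem shows that the one-sided derivative of $\mathcal F$ at $\theta_c$, in a direction with $\dot a,\dot h\ge0$, is

$$\max\big\{0,\ (\dot\tau q_*r_*+\dot ar_*+\dot hq_*)/2\big\}.\tag{11}$$

Add to $H$ an increment that is independent $\mathcal N(0,\delta I)$ under $\mathbb Q$, and let $L'$ be the new LR. Under $\mathbb P$, given the old data, the increment has density $L'/L$ and mean $\delta\nabla_H\log L=\delta\mathbf m$. The Gibbs variational inequality, applied to a linear function, gives

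$$\mathbb E[\log(L'/L)\mid\text{old data}]\ge\delta dq/2.$$

An increment added to $V$ gives the same bound with $r=|\nabla_V\log L|^2/d$ in place of $q$. By Lemma 7 and Proposition 10, the left sides divided by $d$ converge in $L^2$ to increments of $\mathcal F$. Letting $\delta\to0$ and using (11), we get

$$\|(q-q_*)_+\|+\|(r-r_*)_+\|\to0.\tag{12}$$

Next consider the directions $e=(-1,q_*,0)$ and $e=(-1,0,r_*)$, for which (11) vanishes. By (9),

$$\frac{\partial_eK(\theta)}d\le\frac{K(\theta+\delta e)-K(\theta)}{\delta d}+C\delta.$$

Hence $\nu((q_*-R)\hat R)\le o(1)$ and $\nu(R(r_*-\hat R))\le o(1)$. Lemma 8 lets us replace $R$ by $q$, after which $\hat R$ averages to $r$. With (12), this gives $\mathbb E[|q_*-q|r]\to0$ and $\mathbb E[q|r_*-r|]\to0$. It follows that $\mathbb E[q|q-q_*|]\to0$.

It remains to exclude small $q$ when $L$ is large. By (5), (6) and $hR\le2h^2+R^2/8$,

$$\nu(|R|\le\varepsilon_0,\ \log L\ge\Lambda)\le e^{-\Lambda}\,\mathbb E_{v,v'}\big[\mathbf 1_{|R|\le\varepsilon_0}e^{hdR}f(\tau R+a)^n\big]\le\sqrt2\,e^{-\Lambda+Cd(h^2+a^4)}\to0.$$

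By Lemma 8, $\mathbb P(q\le\varepsilon_0/2,\ \log L\ge\Lambda)\to0$ as well. ∎

### C.2 A cavity estimate

Let $\tau=(1-t)\tau_0$ and $a=ts_*$ with $t\in[0,1]$, so that $a+\tau q_*=s_*$. For $\kappa,\lambda\in[0,1]$, define a perturbed experiment as follows:

- multiply the variances in the last column of $X$ by $\kappa$, and those in its last row by $\lambda$;
- give $V_n$ the variance $a+(1-\lambda)\tau q_*$;
- give $H'$ the variance $(1-\kappa)\tau r_*$.

The unperturbed experiment is $\kappa=\lambda=1$. By (7), these perturbations change $K$ by $O(1)$.

**Lemma 14.** There are $\varepsilon,C>0$ such that, for all $t$ and all bounded $h>0$, the unperturbed experiment satisfies $\|R-q_*\|+\|\hat R-r_*\|\le C\eta$, where

$$\eta=|h-t\rho_*|+|n/d-\alpha_c|+(hd)^{-3/8}+\sqrt{\Pi},\qquad \Pi=\sup_{\kappa,\lambda}\nu(|R-q_*|>\varepsilon).$$

*Proof.* We choose $\varepsilon$ small and then $A\ge4/\varepsilon$ large. The implied constants below depend on neither. Put

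$$x=\sup_{\kappa,\lambda}\|R-q_*\|+A\eta.$$

It suffices to prove that the supremum is at most $x/2$ and that $\|\hat R-r_*\|=O(x)$. Both are immediate if $x>4$, so assume $x\le4$. Note that $\eta\le\varepsilon x$ and $d^{-1/2}=O(\varepsilon x)$. In every perturbed experiment,

$$\|(R-q_*)^2\|\le\varepsilon x+4\sqrt\Pi\le2\varepsilon x.\tag{13}$$

By Lemma 8 and $(hd)^{-1/2}\le(x/A)^{4/3}$,

$$\omega:=\sup_{\kappa,\lambda}\|R-q\|=O(A^{-2/3}x^{7/6}).\tag{14}$$

For bounded $Y$ and a fixed observable $U$ of row $n$, Hölder's inequality gives $\|YU\|=O(\|Y\|^{19/20})$.

*Step 1: removing a row barely changes the overlap.* Fix $\kappa$, and let subscripts indicate $\lambda$. Let $\mathcal G$ be generated by all data except row $n$. The joint law of $u$ and these data does not depend on $\lambda$. At $\lambda=0$, row $n$ is independent of both, so $\mathbf m_0=\mathbb E[u\mid\mathcal G]$. Put $q_0=|\mathbf m_0|^2/d$ and $\zeta=q_0-q_*$. By Jensen's inequality and (13), $\|\zeta\|\le x$ and $\|\zeta^2\|\le2\varepsilon x$.

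When $\lambda$ varies, only row $n$ changes, and $\gamma_n^{ij}=\tau(R_{ij}-q_*)+O(1/d)$. By (8),

$$\frac d{d\lambda}\nu_\lambda(R)=\nu_\lambda\big((R-q)(\Gamma_{12}-\Gamma_{13}-\Gamma_{23}+\Gamma_{34})\big)=O(\omega x^{19/20}).$$

We could subtract $q$ because the second factor has zero posterior mean. With $\Delta=\mathbf m_\lambda-\mathbf m_0$, it follows that

$$\mathbb E|\Delta|^2/d=\nu_\lambda(R)-\nu_0(R)=O(\omega x^{19/20}).$$

Now $q_\lambda-q_0=2\mathbf m_0\cdot\Delta/d+|\Delta|^2/d$, and $|\Delta|^2/d\le4$. The variable $\mathbf m_0\cdot\Delta/d$ is a conditional expectation of $\mathbf m_0\cdot u/d-q_0$, whose norm is at most $\omega$. Therefore

$$\|R-q_0\|_\lambda^2=O(\omega^2+\omega x^{19/20})=O(A^{-2/3}x^{127/60}).$$

Since $\frac{127}{120}\cdot\frac{19}{20}>1$, taking $A$ large gives $\omega=O(\varepsilon x)$ and

$$\|(R-q_0)U\|_\lambda=O(\varepsilon x)\tag{15}$$

for each of the finitely many observables of row $n$ used below.

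*Step 2: the row equation.* Write $\mathcal DU=\sum w_{ij}\partial_n^i\partial_n^jU$. Let $\varphi$ be a bounded function of the replicas and of $\mathcal G$. By (8) and (15),

$$\frac d{d\lambda}\nu_\lambda(\varphi U)=\tau\nu_\lambda(\varphi\zeta\,\mathcal DU)+O(\varepsilon x\|\varphi\|_\lambda).\tag{16}$$

Given $\mathcal G$, each $S_n(v^i)$ has the law of $S_s$, where $s$ is the variance of that row. Every fixed observable of row $n$ therefore has bounded conditional second moment. In particular,

$$\|\zeta U\|_\lambda=O(x),\qquad\|\zeta^2U\|_\lambda=O(\varepsilon x).\tag{17}$$

Let $B=2\alpha_c\tau D''(s_*)$ and $Y=\hat R-r_*-B(R-q_*)$. Obtain $\varphi$ from $Y$ by deleting the $n$th term of $\hat R$ and truncating at a large constant. Each $\hat R_{ii}$ is an average of independent variables with bounded moments, and $2|\hat R|\le\hat R_{11}+\hat R_{22}$. Hence $\|Y-\varphi\|_\lambda=O(1/d)$.

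Put $y=\sup_\lambda\|\varphi\|_\lambda$ and $U=\alpha_c\ell_n^1\ell_n^2-r_*$. At $\lambda=1$ the rows are exchangeable, so

$$\nu_1(Y^2)=\nu_1\Big(Y\Big[\frac nd\ell^1_n\ell^2_n-r_*-B(R-q_*)\Big]\Big)=\nu_1\big(\varphi(U-B\zeta)\big)+O(\varepsilon xy+\varepsilon x^2).$$

For any fixed observable $U'$ of row $n$, apply (16) to $\varphi\zeta$ and use (17). This gives

$$\nu_\lambda(\varphi\zeta U')=\nu_0(\varphi\zeta)\,\nu_0(U')+O(\varepsilon xy).\tag{18}$$

At $\lambda=0$ the row has variance $s_*$, so $\nu_0(U)=2\alpha_cD'(s_*)-r_*=0$. Differentiating this expectation in the variance by (8) gives $\tau\nu_0(\mathcal DU)=B$. Integrating (16) and using (18), we obtain

$$\nu_1(\varphi U)=B\nu_0(\varphi\zeta)+O(\varepsilon xy)=B\nu_1(\varphi\zeta)+O(\varepsilon xy).$$

Thus $\nu_1(Y^2)=O(\varepsilon xy+\varepsilon x^2)$. Applying (16) to $\varphi^2$ and the observable $1$ gives $y^2\le\nu_1(\varphi^2)+O(xy)$. Hence $y=O(x)$. We conclude that, at $\lambda=1$ and for every $\kappa$,

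$$\|\hat R-r_*-B(R-q_*)\|=O(\sqrt\varepsilon\,x),\qquad\|\hat R-r_*\|=O(x).\tag{19}$$

*Step 3: the column equation.* Set $\lambda=1$, and let subscripts now indicate $\kappa$. For a bounded function $\varphi$ of the replicas, (8) reads

$$\frac d{d\kappa}\nu_\kappa(\varphi)=\tau\sum w_{ij}\,\nu_\kappa\big(\varphi\,v_d^iv_d^j(\hat R_{ij}-r_*)\big).\tag{20}$$

Let $\xi=R-v_d^1v_d^2/d-q_*$. At $\kappa=0$, the last coordinates of the replicas are independent of the other coordinates. They are posterior samples in a scalar channel of strength $h+\tau r_*=\rho_*+O(\eta)$. So (13), (19) and (20) give, for any bounded function $G$ of the last coordinates,

$$\nu_\kappa(\xi^2G)=\nu_0(\xi^2)\nu_0(G)+O(\varepsilon x^2).\tag{21}$$

Take $\varphi=\xi\,(v_d^1v_d^2-q_*)$. By symmetry between coordinates, $\nu_1((R-q_*)^2)=\nu_1(\varphi)+O(1/d)$. By (10), $\nu_0(\varphi)=O(x\eta)$. By (14) and (19), we can replace each $\hat R_{ij}-r_*$ in (20) by $B\xi$:

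$$\frac d{d\kappa}\nu_\kappa(\varphi)=\tau B\,\nu_\kappa(\xi^2G)+O(\sqrt\varepsilon x^2),\qquad G=(v_d^1v_d^2-q_*)\sum w_{ij}v_d^iv_d^j.$$

Formula (8) for the scalar channel gives $\nu_0(G)=2\psi''(\rho_*)+O(\eta)$. Integrating and using (21), we find

$$\big(1-2\tau B\psi''(\rho_*)\big)\,\nu_1\big((R-q_*)^2\big)=O(\sqrt\varepsilon x^2).$$

By (10), the first factor is bounded below by a positive constant, uniformly in $t$.

Finally, (21) with $G=1$ transfers this bound to every $\kappa$. Then (16) with $\varphi=(R-q_*)^2$, together with (13) and (17), transfers it to every $\lambda$. Thus $\sup_{\kappa,\lambda}\|R-q_*\|^2=O(\sqrt\varepsilon x^2)$, which is at most $x^2/4$ for small $\varepsilon$. With (19), this completes the proof. ∎

### C.3 Gaussian fluctuations in a weak field

**Proposition 15.** Let $n=\alpha_cd+z\sqrt d+o(\sqrt d)$, and let $y\to\infty$ with $y\le\log d$. In the experiment $(\tau_0,0,y/\sqrt d)$, under $\mathbb P$,

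$$d^{-1/2}\log L-yq_*/2\ \Longrightarrow\ \mathcal N\big(zD(s_*),\sigma^2\big).$$

*Proof.* For $t\in[0,1]$, let $h_t=t\rho_*+y/\sqrt d$ and $\theta_t=((1-t)\tau_0,\,ts_*,\,h_t)$. Along this path,

$$\Gamma_{12}=d\rho_*q_*-d\tau_0(R-q_*)(\hat R-r_*).\tag{22}$$

Put $E(t)=K(\theta_t)-dh_tq_*/2$ and $\mathcal R(t)=\nu\big(|R-q_*||\hat R-r_*|\big)$. Then $|E'|\le d\,\mathcal R$. By (10),

$$E(1)=zD(s_*)\sqrt d+o(\sqrt d).$$

Call $t$ *good* if $E(t)\ge-dh_tq_*/4$.

*Step 1: localisation.* We claim that, for large $d$, the quantity $\Pi$ of Lemma 14 is at most $(h_t\sqrt d)^{-3/2}$ at every good $t$. By compactness, it suffices to consider a sequence of good times converging to some $t_\infty$. We first find a fixed $\delta\le\varepsilon/12$ such that eventually

$$|\bar q(h_\pm)-q_*|\le\varepsilon/2,\qquad h_\pm=(1\pm\delta)^2h_t.\tag{23}$$

Suppose that $t_\infty>0$. For $t>0$ and $x\in[0,1]$, convexity of $D$ and (3) give

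$$\alpha_cD\big(ts_*+(1-t)\tau_0x\big)+\frac{t\rho_*x}2-J(x)\le t\Big[J(q_*)+\frac{\rho_*x}2-J(x)\Big]\le\frac{t\rho_*q_*}2.$$

Both inequalities are equalities at $x=q_*$, and the second is strict elsewhere. So at the limiting parameter, $\mathcal F$ is differentiable in $h$, with derivative $q_*/2$. Proposition 10 and convexity in $h$ give (23) for small $\delta$.

Suppose that $t_\infty=0$, and take $\delta\le q_*/8$. Since $t$ is good and $0\le\partial_hK\le d/2$, we have $K(h_\pm)\ge dh_tq_*/8$. As $h_t\sqrt d\to\infty$, Lemma 7 shows that $\log L\ge dh_tq_*/16$ with probability tending to one in both experiments. Also, $a=O(h_t)$ and $h_t\to0$. Lemma 13 therefore gives $\bar q(h_\pm)\to q_*$, which proves (23).

Now apply Lemma 9 to each perturbed experiment, with $c$ the unperturbed value $\bar q(h_\pm)$. The term $\delta^2hd$ absorbs the $O(1)$ change in $K$. We get $\Pi\le2C_\delta(h_t\sqrt d)^{-2}$, and the claim follows because $h_t\sqrt d\ge y\to\infty$.

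*Step 2: every time is good.* At a good $t$, Lemma 14 gives

$$\mathcal R(t)\le C(h_t\sqrt d)^{-3/2}+Cy^2/d.$$

If all of $[t,1]$ is good, then

$$\sqrt d\int_t^1\mathcal R\le Cy^{-1/2}+Cy^2/\sqrt d=o(1).\tag{24}$$

In that case $E(t)=O(\sqrt d)$, whereas $dh_t\ge y\sqrt d$. The inequality defining a good time is then strict at $t$. Since $t=1$ is good and $E$ is continuous, every time is good. Thus (24) holds with $t=0$.

*Step 3: characteristic functions.* Fix $\xi\in\mathbb R$, and in the experiment $\theta_t$ set

$$\phi(t)=\mathbb E\exp\big(i\xi(\log L-dh_tq_*/2)/\sqrt d\big).$$

By (7) and (22),

$$\phi'(t)=-\tfrac12\xi^2\rho_*q_*\,\phi(t)+O\big(\sqrt d\,\mathcal R(t)\big).$$

Hence $\phi(0)=e^{\xi^2\rho_*q_*/2}\phi(1)+o(1)$. At $t=1$,

$$\log L=\sum_\mu\log l_{s_*}(V_\mu)+\sum_i(\log\cosh H_i-h_1/2)$$

is a sum of independent variables with bounded moments. By the central limit theorem and (4),

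$$\phi(1)\to\exp\big(i\xi zD(s_*)-\xi^2(\sigma^2+\rho_*q_*)/2\big).$$

This gives the stated limit of $\phi(0)$. ∎

### C.4 Proof of Theorem 4

**The variance is positive.** Let $Y$ be independent of $Z$, and let $\varphi$ be smooth with derivatives of polynomial growth. The Hermite expansion gives

$$\mathbb E\operatorname{Var}\big(\varphi(Y+\sqrt cZ)\mid Y\big)=c\int_0^1A(t)\,dt.$$

Here $A(t)$ is the mean product of two copies of $\varphi'(Y+\sqrt cZ)$ with the same $Y$ and with Gaussian parts of correlation $t$. It is a power series with nonnegative coefficients, and $A(1)=\mathbb E\varphi'^2$, $A'(1)=c\,\mathbb E\varphi''^2$.

Put $\omega=q_*(1-q_*)$. Apply the identity to $\log l_{s_*}$, using that $S_{s_*}$ has the law of $q_*S_{\tau_0}+\sqrt{\tau_0\omega}Z$ with independent terms, and set $A_1=A/A(1)$. Apply it also to $\log\cosh(\rho_*+\sqrt{\rho_*}Z)$, for which $A(0)=q_*^2$ and $A(1)=q_*$, and set $A_2=(A-q_*^2)/\omega$. Then

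$$\sigma^2\ge\rho_*\omega\Big(\int_0^1A_1+\int_0^1A_2-1\Big).$$

Both $A_i$ are nonnegative and convex, with $A_i(1)=1$. Their slopes at $1$ are

$$\lambda_1=2\alpha_c\tau_0^2\omega D''(s_*)/\rho_*,\qquad\lambda_2=2\rho_*\psi''(\rho_*)/\omega,$$

and $\lambda_1\lambda_2<1$ by (10). By convexity, $\int_0^1A_i\ge I(\lambda_i)$, where $I(\lambda)=\int_0^1(1-\lambda t)_+dt$. The function $I$ is strictly decreasing and satisfies $I(\lambda)+I(1/\lambda)=1$. Hence $\sigma^2>0$.

**Removing the field.** Realise $H$ as a Brownian motion in $h$ under $\mathbb Q$. Let $Y(y)=d^{-1/2}\log L$ and $q(y)=q$ in the experiment $(\tau_0,0,y/\sqrt d)$, so that $Y(0)=d^{-1/2}\log L_n$. Under $\mathbb P$, the innovation $B=H-\int\mathbf m\,\mathrm dh$ is a Brownian motion, and Itô's formula gives $\mathrm d\log L=\mathbf m\cdot\mathrm dB+|\mathbf m|^2\mathrm dh/2$. For fixed $y$, therefore,

$$Y(y)=Y(0)+\frac12\int_0^yq(y')\,dy'+o_{\mathbb P}(1).\tag{25}$$

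Lemma 13 and dominated convergence give $Y(y)-yq_*/2\le Y(0)+o_{\mathbb P}(1)$. Also, $Y(0)\ge-o_{\mathbb P}(1)$, because $\mathbb EL_n^{-1}=1$.

Fix $\varepsilon>0$. For each $y'>0$, (25) shows that $\mathbb P(Y(0)>\varepsilon,\ Y(y')\le\varepsilon/2)\to0$. By Lemma 13, $\mathbb E[|q(y')-q_*|\mathbf 1_{Y(0)>\varepsilon}]\to0$. Hence $Y(y)-yq_*/2=Y(0)+o_{\mathbb P}(1)$ on the event $Y(0)>\varepsilon$. Since $\varepsilon$ is arbitrary,

$$Y(0)=\big(Y(y)-yq_*/2\big)_++o_{\mathbb P}(1).$$

This holds for every fixed $y$, and hence for some sequence $y\to\infty$ with $y\le\log d$. Proposition 15 now gives the limit law under $\mathbb P$.

**Total variation and the null limit.** Put $\varpi=\Phi(zD(s_*)/\sigma)\in(0,1)$. The tests $\log L_n>\varepsilon\sqrt d$, with $\varepsilon\to0$, show that $\liminf\mathrm{TV}_n\ge\varpi$.

Conversely, take $m=\lceil\varepsilon\sqrt d\rceil$. The limit law at $n+m$ samples gives

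$$\liminf\mathbb P(\log L_{n+m}\le b/8)\ge1-\Phi\big((z+\varepsilon)D(s_*)/\sigma\big).$$

Applying Lemma 12 and letting $\varepsilon\to0$, we obtain $\mathbb E_{\mathbb Q}(1-\varpi-L_n)_+\to0$. Hence $\mathrm{TV}_n\to\varpi$. The variable $\min(L_n,1)$ is thus asymptotically at least $1-\varpi$, and its $\mathbb Q$-mean $1-\mathrm{TV}_n$ tends to $1-\varpi<1$. It follows that $L_n\to1-\varpi$ in $\mathbb Q$-probability. ∎

### C.5 Proof of Proposition 5

We first show that $j(x)=\log J(e^x)$ satisfies $j''>0$ on $(-\infty,0)$.

Write $Q(\rho)=2\psi'(\rho)$. Let $W$ have density $\operatorname{sech}(\pi w/2)$ on $(0,\infty)$, so that $\mathbb E\cos(xW)=\operatorname{sech}x$. Then

$$Q(\rho)=1-e^{-\rho/2}\,\mathbb E\operatorname{sech}(\sqrt\rho Z)=1-\mathbb Ee^{-\rho\Lambda},\qquad\Lambda=(1+W^2)/2.$$

In particular, $Q$ is strictly concave, and $e_1(\rho)=\rho Q'/Q$ lies in $(0,1)$.

Let $G$ be the survival function of $\Lambda$. The density of $W$ is log-concave and equals $1$ at zero, so its hazard rate is at least $1$. For $\lambda=(1+w^2)/2>1/2$, it follows that

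$$-\lambda G'(\lambda)/G(\lambda)\ge(1+w^2)/(2w)\ge1.$$

For $c\in(0,1)$,

$$e^{\rho/2}\,\frac{Q(\rho)}\rho\,\big(e_1(\rho)-c\big)=\int_0^\infty e^{-\rho(\lambda-1/2)}\big[-\lambda G'(\lambda)-cG(\lambda)\big]d\lambda.$$

The bracket has the sign of $\lambda-1/2$, so the right side has strictly negative derivative in $\rho$. Choosing $c$ to be the value of $e_1$ at a given point shows that $e_1'<0$ there.

Next let $e_2=\rho\psi'/\psi$. Since $\rho\psi'(\rho)=\int_0^\rho(1+e_1)\psi'>(1+e_1(\rho))\psi(\rho)$, we have $\rho e_2'=e_2(1+e_1-e_2)<0$. At $e^x=Q(\rho)$ we have $j'(x)=e_2/(e_2-1)$. Therefore $j''>0$.

Now put $y=\log\tau_0$ and $k(s)=\log D(e^s)$. With $s=\log(\tau_0q)$, problem (3) becomes the minimisation of $j(s-y)-k(s)$ over $s<y$. If $y_1<y_2$ and $s_2<s_1<y_1$, strict convexity gives

$$j(s_1-y_1)+j(s_2-y_2)>j(s_2-y_1)+j(s_1-y_2).$$

So every minimiser at $y_2$ is at least every minimiser at $y_1$. The minimiser is therefore unique for all but countably many $y$.

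Finally, define the smooth map $\mathcal Y(s)=s-(j')^{-1}(k'(s))$ on the open set where $k'(s)$ lies in the range of $j'$. Any minimiser $s$ satisfies $\mathcal Y(s)=y$ and $j''(s-y)\ge k''(s)$. The inequality in Definition 3 fails exactly when equality holds here, that is, when $\mathcal Y'(s)=0$. By Sard's theorem, the corresponding values of $y$ form a null set. ∎

## D Limitations of the analysis

Theorem 2 holds for every $\beta$, but Theorem 4 excludes a null set of values, which we have not shown to be empty. For those values we obtain the threshold and the $O(\sqrt d)$ bound on the width, but not the profile. The proofs use the Rademacher prior of [1, Theorem 2]. The tests used at and above $\alpha_c$ evaluate the full LR, so our results do not change the computational lower bounds of [1, 3, 4].
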